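# Learning Stable Encodings of Deterministic Finite-State Automata in Recurrent Neural Networks by Penalized Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every deterministic finite-state automaton (DFA) can be *programmed* into a second-order recurrent network of sigmoidal neurons so that strings of arbitrary length are classified correctly. We prove that such an encoding can also be *learned* from random strings that carry only accept/reject labels, even when the labels are noisy. The recurrent weights start near zero, and a small random read-out is held fixed. Training is gradient descent with clipping, applied to the cross-entropy plus a penalty that favors one-hot states. The examples are uniform strings of geometrically distributed length over a fixed alphabet.

For every DFA of depth $D$ and distinguishing length $d$, a number of neurons, examples and steps polynomial in $2^{D+d}$ suffices with high probability. In the worst case, no learner avoids exponential dependence on $D+d$ with these examples. For almost all $n$-state DFAs, the bounds are polynomial in $n$. The trained network assigns one neuron to each state of the reduced automaton and one large weight to each transition. It classifies every nonempty string correctly, even if the net inputs of its state neurons are disturbed by a constant fraction of the weight strength at every step.

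Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Automata, gradient descent, grammatical inference, length generalization, recurrent neural networks, rule extraction, stability

## 1. *Introduction*

1.1. MOTIVATION. A recurrent network trained on short strings of a regular language often fails on long ones, because its analog state drifts. Omlin and Giles [1996] showed that sigmoidal neurons need not drift. They assigned one neuron to each DFA state, programmed a weight $H$ for each transition and a bias $-H/2$ for each neuron, and proved that the network is correct on all strings if $H$ is large. They stressed that this is an existence result, and left open whether training can find such a network.

There are three obstacles. A label says nothing explicit about the states that a string has visited, so the states must be discovered. The loss is not convex, and the saturation that makes a state stable also makes gradients vanish [Bengio et al. 1994]. Finally, a statistical generalization bound does not cover strings much longer than the examples. Correctness on those strings has to be derived from the structure of the trained weights.

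1.2. RESULTS. We determine that structure for one training procedure, from the first step to the last. For a given alphabet, the network and the procedure depend on a single number $N$, the number of state neurons. With high probability, they learn any given DFA whose depth and distinguishing length add up to at most a small constant times $\log N$ (Theorem 5.8.1).

The outcome is essentially the encoding that Omlin and Giles programmed by hand. With biases fixed at $-H/2$, one weight per transition grows to at least $H-1$, and all other trained weights remain $o(H)$. Equivalent prefixes are sent to the same neuron. The reduced automaton can therefore be extracted by thresholding the weights.

The theorem has the following restrictions:

- The biases and the random read-out are not trained.
- The loss includes a one-hot penalty, which does not depend on the target.
- The gradient is the full gradient through time, computed in exact arithmetic and clipped.
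- The alphabet is fixed, and the examples follow the distribution of Section 2.
- The polynomials have large degrees, which we have not tried to reduce.

## 2. *Finite-State Automata*

Let $M=\langle\Sigma,Q,q_0,F,\delta\rangle$ be a DFA over a fixed alphabet of $m\ge2$ symbols. We write $qv$ for the state reached from $q$ on the string $v$. For nonempty $v$, put $y(q,v)=1$ if $qv\in F$, and $y(q,v)=-1$ otherwise.

A second-order response neuron sees the previous state together with the last symbol. We therefore delete unreachable states and merge $q$ with $q'$ whenever $y(q,v)=y(q',v)$ for all nonempty $v$. The transitions and the function $y$ remain well defined. We call the result the *reduced automaton*; it is the minimal Mealy machine of the language. From now on, $Q$ is its state set and $n=|Q|$. The empty string is not classified.

*Definition* 2.1. The *depth* $D$ is the least integer such that every state is reached from $q_0$ by a string of length at most $D$. The *distinguishing length* $d$ is the least positive integer such that any two states $q\ne q'$ have $y(q,v)\neq y(q',v)$ for some $v$ with $1\le|v|\le d$.

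Note that $n\le m^{D+1}$. An *example* is a pair $(w,y)$. The nonempty string $w$ is drawn with probability

$$P(w)=(2m)^{-|w|},$$

so it has length $T$ with probability $2^{-T}$ and its symbols are uniform. The label $y$ is $y(q_0,w)$, flipped independently with probability $\xi<1/2$. We also write $P$ for the joint law of $(w,y)$. For nonempty $v$,

$$P(uv)=(2m)^{-|u|}P(v). \tag{1}$$

Thus, given that $u$ is a proper prefix of $w$, the remainder of $w$ again has law $P$.

## 3. *Earlier Learning Results*

Trakhtenbrot and Barzdin [1973] reconstructed a DFA symbolically from the labels of all strings of length up to about $D+d$. They also showed that $D$ and $d$ are logarithmic for almost all automata. Cheng [2026] gives a polynomial-time algorithm that learns random automata from long uniform words. Learning arbitrary DFAs under arbitrary distributions is cryptographically hard [Kearns and Valiant 1994]. None of these results concerns the training of a network.

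Giles et al. [1992] and Watrous and Kuhn [1992] found experimentally that gradient descent on second-order networks can learn small DFAs. Zeng et al. [1993] discretized the state during training to prevent drift. Van Rossem and Saxe [2025] observed that states merge during training, and explained this by an effective theory of pairwise interactions.

The rigorous results closest to ours concern other settings:

- Allen-Zhu and Li [2019] train the recurrent weights of a wide network with a fixed random read-out. They prove generalization for a class of smooth targets on sequences of a given length.
- Rabusseau et al. [2019] learn *linear* second-order networks by a spectral algorithm.
- Abbe and Sandon [2020] design feedforward networks on which stochastic gradient descent emulates a given learning algorithm.
- Huang et al. [2025] prove length generalization for transformers on algebraic state-tracking tasks, with chains of thought that display the intermediate states.

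We borrow several devices. The penalty is of the kind used by Hopfield and Tank [1985] for one-hot constraints. Gradient clipping follows Pascanu et al. [2013], and a trainable initial state follows Forcada and Carrasco [1995]. Separating states by a random polynomial with one variable per position and symbol is a technique from equivalence testing [Kiefer et al. 2011]. The amplification of a small advantage until one neuron wins is familiar from competitive learning [Rumelhart and Zipser 1985] and from analyses of feature learning [Allen-Zhu and Li 2023].

## 4. *Second-Order Networks*

4.1. NETWORK CONSTRUCTION. Let $\sigma(z)=1/(1+\exp(-z))$. Given $N$, set

$$\theta=(\ln N)^3,\qquad H=2\theta,\qquad \varepsilon=\exp(-\theta),\qquad \gamma=N^{-4},\qquad L=\lceil\log_2N\rceil .$$

A string $w=a_1\cdots a_T$ is preceded by a start symbol $a_0=\#$. The $N$ *state neurons* evolve by

$$x^{-1}=\mathbf e_1,\qquad z^t=W_{a_t}x^{t-1},\qquad x_i^t=\sigma(z_i^t-\theta)\qquad(0\le t<T), \tag{2}$$

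where $\mathbf e_i$ denotes a standard basis vector. The $N\times N$ matrices $W_a$, for $a\in\Sigma\cup\{\#\}$, are the trainable weights. The matrix $W_\#$ serves only to set the initial state.

The *read-out* consists of a delay line of $L$ neurons and a response neuron. Its weights are drawn independently, once, and are then held fixed:

- For each $i\le N$, the vector $c_i$ is uniform on the unit sphere of $\mathbb R^{m+1}$. Its coordinates are indexed by $\{0\}\cup\Sigma$, where $0$ is an index outside $\Sigma$.
- For $1\le l\le L$ and $a\in\Sigma$, the numbers $\rho_{l,a}$ and $\rho'_{l,a}$ are uniform on $[-1/(2m),1/(2m)]$.

Starting from $r^0=0$, the read-out computes

$$r_1^t=\tanh\Big(\gamma\rho_{1,a_t}\sum_ic_{i,0}\,x_i^{t-1}\Big),\qquad r_l^t=\tanh\big(\rho_{l,a_t}r_{l-1}^{t-1}\big)\quad(2\le l\le L), \tag{3}$$

$$f(w)=\gamma\sum_ic_{i,a_T}\,x_i^{T-1}+\sum_{l=1}^L\rho'_{l,a_T}\,r_l^{T-1}. \tag{4}$$

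The response is $\sigma(2f(w))$, and $w$ is accepted if the response exceeds $1/2$.

Since $\tanh z=2\sigma(2z)-1$, the delay line can be built from logistic neurons. The required offsets are supplied by one neuron with constant output $1/2$. The whole system is therefore a second-order network in the model of Omlin and Giles [1996].

4.2. TRAINING. The penalty

$$\Omega(x)=\Big(1-\sum_ix_i\Big)^2+\sum_ix_i(1-x_i)$$

is nonnegative on $[0,1]^N$ and vanishes exactly at the vectors $\mathbf e_i$. The loss of an example is

$$\ell(w,y)=\ln\big(1+\exp(-2yf(w))\big)+\sum_{t=0}^{T-1}\Omega(x^t). \tag{5}$$

We draw one sample of $B=\lceil N^{16(1+\log_2m)}\rceil$ independent examples. Let $\widehat P$ be its empirical law, let $\widehat{\mathbb E}$ denote the sample average, and put $\mathcal L=\widehat{\mathbb E}\,\ell$.

The trainable weights start at arbitrary values of magnitude at most $N^{-9}$, for instance at zero. They are updated for $K=N^{21}$ steps by

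$$W^{(k+1)}=W^{(k)}-\eta_k\nabla\mathcal L(W^{(k)}),\qquad \eta_k=\min\Big\{\frac{N^{-20}}{\varepsilon},\ \frac1{\|\nabla\mathcal L(W^{(k)})\|_2}\Big\}. \tag{6}$$

This is gradient descent with a constant learning rate, with each step clipped to length 1. The factor $1/\varepsilon$ is quasi-polynomial in $N$. It compensates for the small slope of $\sigma$ at $-\theta$.

## 5. *Analysis*

5.1. OVERVIEW. At first, every state neuron has output about $\varepsilon$. Suppose the network has learned to reach a state $q$, but has not learned the transition $(q,a)$. The penalty then raises all weights for the symbol $a$ that leave the neuron of $q$. In the lower tail of the sigmoid, these weights approximately obey

$$\dot W_i=\big(1+\gamma h_i(qa)\big)\exp(W_i).$$

The small term $\gamma h_i(qa)$ comes from the labels. By (1), it depends only on the *target* state $qa$, and not on the path to it. Solutions of this equation blow up in finite time, and the neuron with the largest $h_i(qa)$ gets there first. When it switches on, the penalty begins to lower its competitors. Consequently, all transitions into the same state select the same neuron.

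Section 5.2 shows that different states select different neurons, and Section 5.3 controls the sample. The main difficulty is that many competitions run at once, while partly active neurons send large signals forward and backward. Section 5.4 bounds this interference by a single quantity, and Section 5.5 bounds the sum of that quantity over all of training. Sections 5.6 and 5.7 show that the losers stay small and the winners saturate. Section 5.8 proves the theorem.

Throughout, $\alpha\in(0,1)$ is the permitted failure probability, and we assume

$$N\ \ge\ \Big(\frac{2^{D+d}}{\alpha(1-2\xi)}\Big)^{C} \tag{7}$$

for a sufficiently large constant $C=C(m)$. In particular, $N$ is large and $d\le L$. Also, any fixed polynomial in $n$, $2^{D+d}$, $1/\alpha$ and $1/(1-2\xi)$ may be assumed to be at most $\sqrt N$.

Constants in $O(\cdot)$ depend only on $m$. We write $O^*(u)$ for a quantity of magnitude at most $N^{O(\log N)}u$, and $\pm u$ for a quantity of magnitude at most $u$. Since $\varepsilon=\exp(-(\ln N)^3)$, a quantity $O^*(\varepsilon)$ is smaller than any fixed power of $1/N$.

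5.2. FINGERPRINTS OF STATES. For a nonempty string $v$, define $\beta(v)\in\mathbb R^{m+1}$ by

$$\beta(b)=\mathbf e_b,\qquad \beta(v_1\cdots v_lb)=\rho_{1,v_1}\cdots\rho_{l,v_l}\,\rho'_{l,b}\ \mathbf e_0\quad(1\le l\le L),$$

where $b\in\Sigma$. For longer strings, put $\beta(v)=0$. For an example $(w,y)$ and a time $0\le t<T$, put

$$\psi_i^t=y\,\langle c_i,\beta(a_{t+1}\cdots a_T)\rangle\in[-1,1].$$

Regard (5) as a function of independent vectors $x^0,\dots,x^{T-1}$. Let $G_i^t$ be its negative partial derivative with respect to $x_i^t$.

LEMMA 5.2.1. *If $\|x^t\|_1\le2$ for all $t$, then the second sum in (4) has magnitude at most $\gamma/(3m)$, and*

$$G_i^t=1-2\sum_{j\ne i}x_j^t+\gamma\psi_i^t\pm4\gamma^2. \tag{8}$$

PROOF. By (3), $|r_l^t|\le2\gamma(2m)^{-l}$. Summing the geometric series gives the first claim, and also $|f|\le3\gamma$.

The penalty contributes $1-2\sum_{j\neq i}x_j^t$ to $G_i^t$. The cross-entropy contributes $y(1-\tanh(yf))\,\partial f/\partial x_i^t$. The derivative $\partial f/\partial x_i^t$ is $\gamma\langle c_i,\beta(a_{t+1}\cdots a_T)\rangle$ times a product of factors $1-(r_l^{t+l})^2$. That product lies in $[1-\gamma^2,1]$. The contribution is therefore $\gamma\psi_i^t(1\pm4\gamma)$. □

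The *fingerprint* of a state, and the *score* of neuron $i$ for that state, are

$$\Phi(q)=\sum_vP(v)\,y(q,v)\,\beta(v),\qquad h_i(q)=(1-2\xi)\langle c_i,\Phi(q)\rangle .$$

We have $\|\Phi(q)\|_2\le1$, and $\Phi_b(q)=y(q,b)/(2m)$ for $b\in\Sigma$. Let $\iota(q)$ be the neuron with the largest score for $q$.

LEMMA 5.2.2. *With probability at least $1-\alpha/2$ over the read-out:*

(1) *the map $\iota$ is injective on $Q$;*

(2) *$h_{\iota(q)}(q)\ge h_i(q)+N^{-3}$ for all $q$ and all $i\ne\iota(q)$;*

(3) *$y(q,b)\,c_{\iota(q),b}\ge5/(12m)$ for all $q$ and all $b\in\Sigma$.*

PROOF. Put $U(q)=\Phi(q)/\|\Phi(q)\|_2$, so that $y(q,b)U_b(q)\ge1/(2m)$. Let

$$\mu=\Big(\frac{\alpha}{4n^2}\Big)^2(4m)^{-2d},\qquad \lambda=\frac{\mu}{3m}.$$

We first show that the vectors $U(q)$ are likely to be at distance at least $\lambda$ from one another. If a single symbol distinguishes $q$ from $q'$, their distance is at least $1/m$.

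Otherwise, choose a distinguishing string $v$ with $2\le|v|\le d$. The difference $\pi=\Phi_0(q)-\Phi_0(q')$ is a multilinear polynomial in the variables $\rho,\rho'$. The monomial of $v$ has a coefficient of magnitude $2(2m)^{-|v|}$, and it divides no other monomial. Differentiating $\pi$ with respect to the $|v|$ variables of that monomial therefore leaves just this coefficient.

If $Z$ is uniform on $[-1/(2m),1/(2m)]$, then $\mathbb E|sZ+s'|^{-1/2}\le2\sqrt{2m}\,|s|^{-1/2}$ for all reals $s\ne0$ and $s'$. Applying this to those $|v|$ variables in turn gives $\mathbb E|\pi|^{-1/2}\le(4m)^d$. By Markov's inequality and a union bound, $|\pi|\ge\mu$ for all such pairs, except with probability $\alpha/8$.

For any $b\in\Sigma$, we have $\Phi_0=U_0/(2m|U_b|)$ with $|U_b|\ge1/(2m)$. Hence $|\pi|\le(1+2m)\|U(q)-U(q')\|_2$, and the separation follows.

A spherical cap of radius $\lambda/3$ has measure at least a constant times $\lambda^m$. By (7), except with probability $\alpha/8$, every $U(q)$ has some $c_i$ within distance $\lambda/3$. The nearest $c_i$ is $c_{\iota(q)}$. This gives claim (1), and also claim (3), because $\lambda\le1/(4m)$.

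Finally, a coordinate of a uniform unit vector in $\mathbb R^{m+1}$ has bounded density when $m\ge2$. For fixed $q$ and $i\ne j$, the probability that $|h_i(q)-h_j(q)|<N^{-3}$ is therefore $O(N^{-3}/(1-2\xi))$. A union bound over the $nN^2$ choices gives claim (2), except with probability $\alpha/8$. □

5.3. THE SAMPLE. The same sample is used at every step, so we need a bound that does not depend on the weights.

LEMMA 5.3.1. *With probability at least $1-\alpha/2$, all strings in the sample have length $O(\log N)$, and*

$$\sum_{w,y}|w|\,\big|\widehat P(w,y)-P(w,y)\big|\le N^{-6}. \tag{9}$$

PROOF. Some string is longer than $\log_2(BN)$ with probability at most $2/N$. Put $T_0=\lceil8\log_2N\rceil$. Bound $\mathbb E|\widehat P(w,y)-P(w,y)|$ by $B^{-1/2}$ if $|w|\le T_0$, and by $2P(w,y)$ otherwise. The expectation of the left side of (9) is then at most

$$2T_0^2m^{T_0}B^{-1/2}+2(T_0+2)2^{-T_0}\le N^{-7}.$$

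By Markov's inequality, (9) fails with probability at most $1/N$. □

From now on, we fix a read-out and a sample that satisfy Lemmas 5.2.2 and 5.3.1. The remaining analysis of training is deterministic. Note that (9) implies $\widehat{\mathbb E}\,T\le3$.

5.4. FORWARD AND BACKWARD SIGNALS. Add a formal state $*$, with the single transition $*\#=q_0$, and put $\iota(*)=1$. A *transition* is either $(*,\#)$ or a pair in $Q\times\Sigma$.

The *column* of a transition $\tau=(q,a)$ is column $\iota(q)$ of $W_a$. Distinct transitions have distinct columns. The *rule weight* of $\tau$ is

$$R_\tau=W_a\big(\iota(qa),\iota(q)\big).$$

*Definition* 5.4.1. The weights are *admissible* if every rule weight lies in $[-1,K]$ and every other trainable weight has magnitude at most $10\ln N$.

For a given string, let $q_{-1}=*,q_0,q_1,\dots$ be the states that the automaton visits. Put

$$j_t=\iota(q_t),\qquad X_t=x^t_{j_t},\qquad \tau_t=(q_{t-1},a_t),\qquad R_t=R_{\tau_t}.$$

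Thus $X_t$ is the output of the neuron that ought to be active at time $t$, and $X_{-1}=1$.

LEMMA 5.4.2. *For admissible weights, every string, and all $i$ and $t\ge0$,*

$$z_i^t=W_{a_t}(i,j_{t-1})X_{t-1}+O^*(\varepsilon). \tag{10}$$

*Moreover, $x_i^t\le N^{11}\varepsilon$ whenever $W_{a_t}(i,j_{t-1})\le10\ln N$. This holds in particular for all $i\ne j_t$.*

PROOF. We use induction on $t$. The neurons other than $j_{t-1}$ contribute at most $NK\cdot N^{11}\varepsilon$ in magnitude to $z_i^t$. This gives (10). The second claim follows from $x_i^t\le\varepsilon\exp(z_i^t)$. □

In particular, Lemma 5.2.1 applies, and $|G_i^t|\le2$. Backpropagation through time computes

$$p^t=G^t+W_{a_{t+1}}^{\top}g^{t+1},\qquad g_i^t=x_i^t(1-x_i^t)\,p_i^t,\qquad g^T=0, \tag{11}$$

$$-\frac{\partial\ell}{\partial W_a(i,j)}=\sum_{t:\,a_t=a}g_i^t\,x_j^{t-1}. \tag{12}$$

Here and below, sums over $t$ range over $0\le t<T$. Put

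$$E_t=g^t_{j_t},\qquad E_{-1}=E_T=0,\qquad \bar E=\widehat{\mathbb E}\sum_tE_t .$$

LEMMA 5.4.3. *For admissible weights and every example in the sample, $p_i^t=O^*(1)$ for all $i$, and $g_i^t=O^*(\varepsilon)$ for $i\ne j_t$. Furthermore,*

$$p_i^t=G_i^t+W_{a_{t+1}}(j_{t+1},i)\,E_{t+1}+O^*(\varepsilon), \tag{13}$$

$$E_t\ \ge\ X_t(1-X_t)\Big(\frac12+\max\{R_{t+1},0\}\,E_{t+1}\Big)\ \ge\ 0. \tag{14}$$

PROOF. By (11), $\|p^t\|_\infty\le2+NK\|p^{t+1}\|_\infty$. Since $T=O(\log N)$, we get $p_i^t=O^*(1)$. Lemma 5.4.2 now gives the bound on $g_i^t$, and hence (13).

By (8), $G^t_{j_t}\ge3/4$. If $R_{t+1}<0$ and $t+1<T$, then $X_{t+1}=O^*(\varepsilon)$, so $R_{t+1}E_{t+1}=O^*(\varepsilon)$. Inequality (14) follows from (13) by backward induction on $t$. □

In particular, $X_t(1-X_t)\le2E_t$. The single quantity $\bar E$ thus bounds both the backward signals through the trained weights and the extent to which neurons are only partly active.

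For a transition $\tau$, define

$$A_\tau=\widehat{\mathbb E}\sum_{t:\,\tau_t=\tau}X_{t-1},\qquad A'_\tau=\widehat{\mathbb E}\sum_{t:\,\tau_t=\tau}X_{t-1}X_t .$$

These satisfy $0\le A'_\tau\le A_\tau\le3$.

LEMMA 5.4.4. *For admissible weights, the following hold with a common error bound $\Gamma=O^*(\varepsilon)(\bar E+\varepsilon)$.*

(1) *A weight that lies in the column of no transition has derivative $\pm\Gamma$.*

(2) *For every transition $\tau$,*
$$-\frac{\partial\mathcal L}{\partial R_\tau}=\widehat{\mathbb E}\sum_{t:\,\tau_t=\tau}E_tX_{t-1}\pm\Gamma .$$

(3) *Let $W_i$ be entry $i$ of the column of $\tau=(q,a)$. If $|W_i|\le10\ln N$, then*
$$-\frac{\partial\mathcal L}{\partial W_i}=\varepsilon\exp(W_i)\Big[\big(1+\gamma h_i(qa)\pm4\gamma^2\big)A_\tau-2A'_\tau\pm2N^{-10}\Big]\pm\Gamma .$$

PROOF. A term of (12) with $j\ne j_{t-1}$ has $x_j^{t-1}=O^*(\varepsilon)$ and $|g_i^t|\le E_t+O^*(\varepsilon)$. All such terms together contribute $\pm\Gamma$. This proves claims (1) and (2).

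For claim (3), consider a time with $\tau_t=\tau$. By Lemma 5.4.2,

$$x_i^t(1-x_i^t)=\varepsilon\exp(W_iX_{t-1})+O^*(\varepsilon^2).$$

By the mean value theorem and (14),

$$X_{t-1}\big|\exp(W_iX_{t-1})-\exp(W_i)\big|=O^*\big(X_{t-1}(1-X_{t-1})\big)=O^*(E_{t-1}).$$

By (8) and (13),

$$p_i^t=1-2X_t+\gamma\psi_i^t\pm4\gamma^2+O^*(E_{t+1}+\varepsilon).$$

The last formula is valid for $i=j_t$ too, because the hypothesis on $W_i$ then gives $X_t=O^*(\varepsilon)$. Multiplying these estimates, we obtain

$$g_i^tX_{t-1}=\varepsilon\exp(W_i)\,X_{t-1}\big(1-2X_t+\gamma\psi_i^t\pm4\gamma^2\big)+O^*(\varepsilon)(E_{t-1}+E_{t+1}+\varepsilon).$$

It remains to replace $\psi_i^t$ by $h_i(qa)$. For any fixed weights, consider the function

$$Y(w,y)=\sum_{t:\,\tau_t=\tau}X_{t-1}\big(\psi_i^t-h_i(qa)\big).$$

The prefix $a_1\cdots a_t$ determines $X_{t-1}$ and $\tau_t$. By (1), given that this prefix is proper, $\psi_i^t$ has mean $h_i(q_t)$ under $P$. Hence $Y$ has mean zero under $P$. Since $|Y|\le2|w|$, inequality (9) gives $|\widehat{\mathbb E}Y|\le2N^{-6}$. Multiplication by $\gamma$ gives the term $\pm2N^{-10}$. □

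5.5. TOTAL INTERFERENCE DURING TRAINING. Call $s_k=\varepsilon\eta_k$ the *duration* of step $k$. We have $s_k\le N^{-20}$, with equality unless the step is clipped. Hence $\sum_{k<K}s_k\le N$. We write $\bar E_k$ and $\Gamma_k$ for the values at $W^{(k)}$, and $\Delta$ for the change of a quantity in one step.

LEMMA 5.5.1. *Let $k'\le K$, and suppose that $W^{(k)}$ is admissible for all $k<k'$. Then*

$$\sum_{k<k'}\eta_k\bar E_k=O(N),\qquad\sum_{k<k'}\eta_k\Gamma_k=O^*(\varepsilon). \tag{15}$$

*During these steps, the total decrease of any rule weight is $O^*(\varepsilon)$, and only $O(N^{13})$ steps are clipped.*

PROOF. We first show that a constant fraction of $\bar E$, up to $O(\varepsilon)$, is spent on raising rule weights that are still below $6\theta$. Fix an example in the sample, and let

$$I=\{t: X_{t-1}\ge1/2\ \text{ and }\ R_t\le6\theta\}.$$

A time $t\notin I$ falls into one of three cases.

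(a) $X_{t-1}\ge1/2$ and $R_t>6\theta$. Then (10) gives $1-X_t=O(\varepsilon^2)$, so $E_t=O^*(\varepsilon^2)$.

(b) $X_{t-1}<1/2$ and $R_tX_{t-1}\ge8$. Then $t\ge1$, and (14) at time $t-1$ gives $E_t\le E_{t-1}/4$.

(c) $X_{t-1}<1/2$ and $R_tX_{t-1}<8$. Then $X_t=O(\varepsilon)$. By (13), $E_t\le X_t(3+KE_{t+1})\le O(\varepsilon)+E_{t+1}/4$.

Summing over $t$ gives $\sum_tE_t\le\sum_{t\in I}E_t+\frac12\sum_tE_t+O(\varepsilon T)$. Therefore

$$\sum_tE_t\le4\sum_{t\in I}E_tX_{t-1}+O(\varepsilon T). \tag{16}$$

Now consider the potential

$$\Pi=\sum_\tau\min\{R_\tau,\,6\theta+1\}.$$

A step changes each weight by at most 1. So if $R_\tau\le6\theta$, its term in $\Pi$ changes by exactly $\Delta R_\tau$. Every other term decreases by at most $\eta_k\Gamma_k$, by Lemma 5.4.4(2) and (14). Using (16), we find

$$\Delta\Pi\ \ge\ \eta_k\Big(\frac{\bar E_k}{4}-O(\varepsilon)-(mn+1)\Gamma_k\Big)\ \ge\ \frac{\eta_k\bar E_k}{5}-O(s_k).$$

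Initially $\Pi\ge-1$, and at all times $\Pi\le(mn+1)(6\theta+1)\le N$. Summation gives the first bound in (15). The second follows from the definition of $\Gamma$. Lemma 5.4.4(2) then bounds the total decrease of a rule weight.

Finally, Lemma 5.4.2 and (13) give $\|g^t\|_1\le E_t+N^{12}\varepsilon(3+KE_{t+1})$. By (12),

$$\|\nabla\mathcal L\|_2\le3\bar E+O(N^{12}\varepsilon).$$

The lengths of the steps therefore add up to $O(N^{13})$, and every clipped step has length 1. □

5.6. COMPETITION BETWEEN NEURONS. We can now show that only rule weights ever become large.

LEMMA 5.6.1. *The weights $W^{(k)}$ are admissible for all $k\le K$.*

PROOF. The initial weights are admissible. Assume that $W^{(k)}$ is admissible for all $k<k'$, so that Lemma 5.5.1 applies. All sums below are restricted to $k<k'$.

At step $k'$, every rule weight is at least $-N^{-9}-O^*(\varepsilon)\ge-1$. By Lemma 5.4.4(2) and (15), it is at most $O(N)\le K$. A weight outside the columns of the transitions has moved by $O^*(\varepsilon)$.

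It remains to treat the other entries in the column of a transition $\tau=(q,a)$. Write $i^*=\iota(qa)$, $h_i=h_i(qa)$, and

$$V_i=\exp(-W_i).$$

Suppose that $|W_i|\le10\ln N$ at step $k$. Lemma 5.4.4(3) and (15) give $\Delta W_i=O(N^{-10})$, so $\Delta V_i=-V_i\,\Delta W_i\,(1+O(N^{-10}))$. Consequently,

$$\Delta V_i=-s_k\Big[\big(1+\gamma h_i\pm4\gamma^2\big)A_\tau-2A'_\tau\Big]+\zeta_{i,k}, \tag{17}$$

where $\zeta_{i,k}=O(N^{-10}s_k)+O^*(\eta_k\Gamma_k)$. Over all steps to which (17) applies, $\sum_k|\zeta_{i,k}|=O(N^{-9})$. For $i\ne i^*$, it applies at every step $k<k'$.

Let $k_\tau$ be the first index with $R_\tau\ge10\ln N$, or $k'$ if there is no such index before $k'$.

*Up to step $k_\tau$.* For $k<k_\tau$, equation (17) also applies to $i^*$, and $A'_\tau=O^*(\varepsilon)$ by Lemma 5.4.2. At any index up to and including $k_\tau$, let $S$ be the sum of $s_kA_\tau$ over the preceding steps. Then, for all $i$,

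$$V_i=1-\big(1+\gamma h_i\pm4\gamma^2\big)S+O(N^{-9}).$$

If $S\le1/2$, this gives $V_i\ge1/3$. If $S>1/2$ and $i\ne i^*$, we use $V_{i^*}>0$ and Lemma 5.2.2(2) to get

$$V_i\ >\ V_i-V_{i^*}\ \ge\ \tfrac12\big(\gamma N^{-3}-8\gamma^2\big)-O(N^{-9})\ \ge\ \tfrac13N^{-7}. \tag{18}$$

*From step $k_\tau$ on.* Now $R_\tau\ge10\ln N-1$. We show that the winner switches on before the others can use up the margin (18). Consider a time with $\tau_t=\tau$.

If $X_{t-1}>1-1/N$, then (10) gives $X_t\ge N^{10}\varepsilon/10$, so $\varepsilon(1-X_t)\le20N^{-10}E_t$. If $X_{t-1}\le1-1/N$, then $X_{t-1}\le2NE_{t-1}$. Combining the two cases,

$$s_k(A_\tau-A'_\tau)=\eta_k\,\varepsilon\,\widehat{\mathbb E}\sum_{t:\,\tau_t=\tau}X_{t-1}(1-X_t)\ \le\ \big(20N^{-10}+2N\varepsilon\big)\,\eta_k\bar E_k .$$

By (15), these terms add up to $O(N^{-9})$. The bracket in (17) is at most $2(A_\tau-A'_\tau)$. So, for $i\ne i^*$, the total further decrease of $V_i$ is $O(N^{-9})$, and $V_i\ge N^{-7}/4$ at step $k'$.

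The bracket in (17) is also always at least $-6$, so $V_i\le2+6N$. Hence $|W_i|\le10\ln N$ at step $k'$ for all $i\ne i^*$. This completes the induction. □

5.7. SATURATION OF THE RULE WEIGHTS. We next show that every competition is completed in the available time.

LEMMA 5.7.1. *For $K/2\le k\le K$, every rule weight of $W^{(k)}$ is at least $2\theta-1$.*

PROOF. By Lemmas 5.5.1 and 5.6.1, the first $\lfloor K/2\rfloor$ steps have total duration at least $N/3$. By the same lemmas, a rule weight that has once exceeded $2\theta$ remains above $2\theta-1$.

Give $(*,\#)$ level 0. Give $(q,a)$ level $j+1$ if the shortest string leading to $q$ has length $j$. All levels are at most $D+1$. Put $\omega=\frac12(2m)^{-D-1}$. We claim that once all rule weights of level less than $j$ have exceeded $2\theta$, each rule weight of level $j$ does so within a further duration $O(1/\omega)$. This proves the lemma, because $(D+2)\,O(1/\omega)<N/3$ by (7).

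Let $\tau$ have level $j$. There is a string $u$ of length $j$ such that the run on $\#u$ ends with $\tau$ and otherwise uses only transitions of lower level. By (1) and (9), at least a fraction $\omega$ of the examples have $u$ as a proper prefix.

On these examples, $X_t\ge1-10\varepsilon$ for all $t<j$. Indeed, if this holds at time $t-1$, then (10) gives $z^t_{j_t}\ge2\theta-2$, and so it holds at time $t$.

As long as $R_\tau\le2\theta$, equation (10) at time $t=j$ now gives $z^t_{j_t}=R_\tau+O^*(\varepsilon)$. Since $\sigma'(z)\ge\exp(-|z|)/4$, inequality (14) yields

$$E_jX_{j-1}\ge\tfrac1{20}\exp(-|R_\tau-\theta|).$$

All other terms of the sum in Lemma 5.4.4(2) are nonnegative. Therefore

$$\Delta R_\tau\ \ge\ \frac{\eta_k\,\omega}{20}\exp(-|R_\tau-\theta|)-\eta_k\Gamma_k .$$

Define $\Psi(R)=\varepsilon\int_0^R\exp(|z-\theta|)\,dz$. Both $\Psi$ and $\Psi'$ are $O(1)$ on $[-2,2\theta+1]$. Since $|\Delta R_\tau|\le1$, the mean value theorem gives

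$$\Delta\Psi(R_\tau)\ \ge\ \frac{s_k\,\omega}{60}-O(\eta_k\Gamma_k).$$

The error terms add up to $O^*(\varepsilon)$, and $\Psi$ is bounded. So $R_\tau\le2\theta$ can persist only for a duration $O(1/\omega)$. □

5.8. NETWORK STABILITY. We can now state and prove the main result.

THEOREM 5.8.1. *For every alphabet size $m\ge2$, there is a constant $C$ with the following property. Let $M$ be any DFA whose reduced automaton has depth $D$ and distinguishing length $d$. Let $0<\alpha<1$ and $0\le\xi<1/2$, and let*

$$N\ge\Big(\frac{2^{D+d}}{\alpha(1-2\xi)}\Big)^C.$$

*Train the network of Section 4.1 by the procedure of Section 4.2, on examples drawn as in Section 2 with label noise $\xi$. With probability at least $1-\alpha$ over the read-out and the sample, there is an injective map $\iota$ from the states of the reduced automaton to the state neurons such that the following hold after every step $k$ with $K/2\le k\le K$.*

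(1) *The weight $W_\#(\iota(q_0),1)$ and all weights $W_a(\iota(qa),\iota(q))$ are at least $H-1$. Every other trainable weight has magnitude at most $10\ln N=o(H)$.*

(2) *On every nonempty string and at every time $t$,*
$$\|x^t-\mathbf e_{\iota(q_t)}\|_\infty\le\exp(-H/6).$$

(3) *The network accepts a nonempty string, of any length, if and only if $M$ does.*

*Claims (2) and (3) remain true if, when the trained network is run, arbitrary disturbances of magnitude at most $H/4$ are added to the net inputs of all state neurons at all times.*

PROOF. Lemmas 5.2.2 and 5.3.1 hold together with probability at least $1-\alpha$. Claim (1) then follows from Lemmas 5.6.1 and 5.7.1.

Put $\kappa=\exp(-H/6)=\exp(-\theta/3)$. The bound in claim (2) holds at $t=-1$. Suppose that it holds at $t-1$. Including the bias and the disturbance, the argument of $\sigma$ at neuron $j_t$ is at least

$$(2\theta-1)(1-\kappa)-NK\kappa-\theta-\theta/2\ \ge\ \theta/3.$$

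At every other state neuron, it is at most

$$10\ln N+NK\kappa-\theta+\theta/2\ \le\ -\theta/3.$$

This proves claim (2) by induction, with no restriction on the length of the string.

In particular, $\|x^t\|_1\le2$. Equation (4), Lemma 5.2.1 and Lemma 5.2.2(3) now give

$$y(q_0,w)\,f(w)=y(q_{T-1},a_T)\,f(w)\ \ge\ \gamma\Big(\frac5{12m}-N\kappa-\frac1{3m}\Big)\ >\ 0,$$

which is claim (3). □

The trained network is correct on strings of every length, although it has seen only strings of length $O(\log N)$. Rule extraction needs no clustering of its states.

COROLLARY 5.8.2. *On the event of Theorem 5.8.1, the trainable weights larger than $H/2$ form the transition diagram of the reduced automaton, together with its start arrow. The output $y(q,b)$ is the sign of $c_{\iota(q),b}$.*

5.9. TYPICAL AUTOMATA AND A LOWER BOUND. The bounds are polynomial in the number of states whenever $D+d$ is logarithmic. This is the typical case. The estimate of $d$ below goes back to Trakhtenbrot and Barzdin [1973], and we include a short proof.

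COROLLARY 5.9.1. *Fix $m$ and $\xi$. Let a DFA with $\nu$ states have a uniformly random accepting set. Suppose that its transitions are either*

(1) *arbitrary, subject to every reachable state being reachable in $O(\log\nu)$ steps, or*

(2) *chosen independently and uniformly at random.*

*Then the conclusions of Theorem 5.8.1 hold with probability $1-o(1)$, with numbers of neurons, examples and gradient steps that are polynomial in $\nu$.*

PROOF. In case (2), the largest finite distance in the transition graph is $O(\log\nu)$ with probability $1-o(1)$ [Addario-Berry et al. 2020, Theorem 1.1]. So it suffices to treat case (1). Reduction does not increase the depth.

Fix states $q,q'$ of the given DFA, and let

$$\mathcal V_l=\operatorname{span}\{\mathbf e_{qv}-\mathbf e_{q'v}:1\le|v|\le l\}\subseteq\mathbb R^\nu .$$

Let $J_a$ be the linear map with $J_a\mathbf e_s=\mathbf e_{sa}$. Then $\mathcal V_{l+1}=\mathcal V_1+\sum_aJ_a\mathcal V_l$. Hence these spaces increase strictly until they become constant.

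The two states agree on all nonempty strings of length at most $l$ exactly when the $\pm1$ indicator vector of $F$ is orthogonal to $\mathcal V_l$. If $\mathcal V_l=\mathcal V_{l+1}$, such agreement extends to all nonempty strings. Otherwise $\dim\mathcal V_l\ge l$. Orthogonality then determines at least $l$ signs from the others, so it has probability at most $2^{-l}$.

A union bound over the pairs gives $d\le\lceil3\log_2\nu\rceil$ with probability at least $1-1/\nu$. Now apply the theorem with $\alpha=1/\nu$. □

For examples drawn from $P$, exponential dependence on $D+d$ is unavoidable in the worst case.

PROPOSITION 5.9.2. *Let $j\ge3$. Suppose that a learning algorithm identifies the nonempty strings of every regular language with $D+d\le2j$, with probability at least $2/3$, from $B$ noiseless examples. Then $B>2^{j-3}$.*

PROOF. The empty language and the language $\{w:|w|\ge j\}$ both have $D+d\le2j$. They label a random string differently with probability $2^{1-j}$. If $B\le2^{j-3}$, the two sample distributions have total variation distance at most $1/4$. The two success probabilities then add up to at most $5/4<4/3$. □

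5.10. COMPARISON WITH OTHER METHODS. Table I places the theorem among the results discussed above. To our knowledge, no published result proves that gradient descent on random accept/reject examples takes a sigmoidal recurrent network to a stable encoding of an arbitrary DFA.

Table I. Ways of Obtaining a Network for a Sequential Task

| source | model | origin of the weights | conclusion |
|---|---|---|---|
| Omlin and Giles [1996] | second-order, sigmoid | programmed from a known DFA | stable for all lengths |
| Zeng et al. [1993] | second-order, discretized | pseudo-gradient training | experimental |
| Allen-Zhu and Li [2019] | first-order, ReLU | stochastic gradient descent | smooth targets, given length |
| Rabusseau et al. [2019] | second-order, linear | spectral algorithm | recovery of a linear model |
| van Rossem and Saxe [2025] | first-order | gradient descent | effective theory, experiments |
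| this paper | second-order, sigmoid, fixed random read-out | clipped gradient descent with a one-hot penalty | reduced automaton, stable for all lengths |

As an inference algorithm, the procedure is far less efficient than symbolic methods. Its interest is that gradient descent itself finds the states, merges equivalent prefixes and stabilizes the result, with no symbolic step in between.

5.11. OPEN PROBLEMS. Only $n$ of the $N$ state neurons are used in the end. It would be interesting to know whether a nearly linear number suffices for training.

In our analysis, the useful label information reaches the state neurons through the fixed delay line. The gradient through the trained weights is included, and is shown to do no harm. We do not know whether a dense random initialization can replace the delay line, or whether noise during training can replace the penalty. Our proof also needs short examples, and says nothing about samples that contain only long strings.

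## 6. *Conclusion*

We have shown that a stable encoding of any DFA can be reached by training a second-order sigmoidal network. With fixed biases, a fixed random read-out and a one-hot penalty, clipped gradient descent on noisy random examples of geometric length produces one neuron per state and one large weight per transition. For a fixed alphabet, the numbers of neurons, examples and steps are polynomial in $2^{D+d}$, and hence polynomial in the number of states for almost all automata.

Both tails of the sigmoid play a part. The exponential lower tail turns a slight statistical preference into a discrete choice of neuron, and equivalent prefixes make the same choice. Saturation then preserves that choice on strings of any length.
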